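# A Critical Depth for Local Geometric Feature Extraction in Deep Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local geometric analysis describes a layer of a neural network by a singular value decomposition, provided that the data and the label are weakly dependent and the layer operates near a constant. We determine which layers behave in this way when all layers are optimized jointly with weight decay. For a smooth activation function, a general loss function, dependence of strength $\epsilon$, and $k\ge 9$ output features, there is a critical depth
$$D_c=\frac{2\log(1/\epsilon)}{\log M_k},\qquad M_k=k(1+\log M_k).$$
In an optimal network of depth $D$, the last $T=\min(D,D_c)$ layers, up to $O(\sqrt T)$ exceptions, extract the $k$ leading singular vectors of the Bayes action matrix. The earlier layers collapse to rank one and carry a scalar code, which is decoded nonlinearly. We also find the optimal squared weight norm up to the cost of a bounded number of layers. The threshold $9$ cannot be lowered.

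## I. Introduction

A central question about deep neural networks is what their hidden layers compute. Local geometric analysis [1]–[3] offers an explicit answer: under weak dependence, the weights and features of a layer form a low-rank approximation of a matrix built from the Bayes action. For a hidden layer, this answer is obtained by freezing all later layers and linearizing the activation function. The linearization is either imposed [2] or deduced from an assumed approximation property of the layer [1].

When all layers are trained together, the network need not stay in this region. It can produce a small output from large hidden signals, and it can use its nonlinearity to generate many features from a few neurons. This paper solves the joint problem with weight decay, without any locality assumption on the network. The contributions are as follows.

- We compute the least squared weight norm needed to produce $k$ output features of size $\epsilon$, at every depth when $k\ge9$ (Theorem 1). It changes form at an explicit critical depth $D_c$, which does not depend on the loss function or on the activation function.
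- We describe the weights and features of all optimal networks (Theorems 2 and 3). A block of rank-one layers is followed by a block of rank-$k$ layers, and the second block has length about $\min(D,D_c)$. The singular vectors predicted by local geometry appear in the second block. Only a bounded number of weight matrices differ appreciably from these two forms.

### A. Related Work

The closest works are those of Shisher, Ornee, and Sun [1] and of Huang, Xu, Zheng, and Wornell [2]. We use the model of [1], and our Lemma 2 is a version of its output-layer result.

For a linear network of depth $D$, the least squared weight norm that represents a matrix $A$ is $D\sum_j s_j(A)^{2/D}$, where $s_j(A)$ are the singular values [4]. For homogeneous activations such as ReLU, Jacot [5], [6] studied a fixed target as $D\to\infty$. He observed that finite data can be fitted through a rank-one bottleneck, and proved a low-rank structure for most weight matrices under a Jacobian rank condition. We borrow the rank-one encoding and the method of deducing structure from an almost tight norm inequality. Súkeník, Lampert, and Mondelli [7] showed that a solution of rank about $\sqrt K$ can beat the full-rank collapsed solution in a ReLU model with $K$ classes. A division of trained networks into two blocks has also been reported experimentally [8].

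For a homogeneous activation, rescaling the target only rescales the optimal weights, so the transition found here does not occur. For a smooth activation, the main difficulty is to exclude all intermediate designs, in which a few neurons generate the $k$ features as polynomials. We do this by expanding a determinant in monomial determinants, in the spirit of Bombieri and Pila [9], and proving an inequality for sets of distinct monomials.

## II. Model and Problem

### A. Deep Feedforward Neural Network Model

Let $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, with positive marginals $P_X$ and $P_Y$, and let $N=|\mathcal X|$. Given input vectors $f^{(0)}(x)$, a network of depth $D\ge2$ computes
$$f^{(i)}(x)=h\big(W_if^{(i-1)}(x)+b_i\big),\quad 1\le i<D,\qquad z(x)=f^{(D)}(x)=W_Df^{(D-1)}(x)+b_D. \tag{1}$$
The function $h$ acts coordinatewise. The last hidden layer has $k$ neurons, and every other hidden layer has at least $N$ neurons.

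Let $\Xi_i$ be the matrix with columns $\sqrt{P_X(x)}\,\big(f^{(i)}(x)-\mathbb E f^{(i)}(X)\big)$. For a matrix $A$, let $s(A)=(s_1(A),s_2(A),\dots)$ be its decreasing sequence of singular values, padded with zeros. Let $\mathbf 1_j$ be the sequence of $j$ ones followed by zeros. Logarithms are natural.

### B. Supervised Learning with Weight Decay

We absorb the output activation into the loss function, and write $\ell(y,z)$ for the loss of the output $z$ when $Y=y$. The training problem is to minimize
$$F(\theta)=\mathbb E\,\ell(Y,z(X))+\lambda\|\theta\|^2,\qquad \|\theta\|^2=\sum_{i=1}^D\|W_i\|_F^2, \tag{2}$$
over all weights and biases $\theta$, where $\lambda>0$. Biases are not penalized.

### C. Problem Reformulation

For a target function $z^*$, let $\mathcal R_D(z^*)$ be the infimum of $\|\theta\|^2$ over networks with $z=z^*$. Then
$$\inf_\theta F(\theta)=\inf_{z^*}\big[\mathbb E\,\ell(Y,z^*(X))+\lambda\mathcal R_D(z^*)\big].$$
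For small $\lambda$, the loss function selects the output. The hidden layers are selected by the minimization that defines $\mathcal R_D$.

## III. Main Results: Two Phases of Feature Extraction

### A. The Output Layer and the Critical Depth

We let $\epsilon\to0$. The depth, the widths other than $k$, and $\lambda$ may vary with $\epsilon$, while everything else is fixed. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the fixed data and may change between occurrences. All statements are for sufficiently small $\epsilon$.

**Assumption 1.** The function $h$ is infinitely differentiable and not affine, each of its derivatives is bounded, and $|h'|$ attains its maximum, which equals $1$.

The value $1$ is only a normalization: dividing $h$ and the inputs by $\max|h'|$, and multiplying all weights by it, rescales $\|\theta\|^2$ by a constant. Thus tanh, sigmoid, GELU, and SiLU are covered.

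**Assumption 2.** The inputs $f^{(0)}(x)$ are distinct. Either they are affinely independent, as for one-hot inputs, or $D\ge c\log(1/\epsilon)$.

**Assumption 3.** $P_{X,Y}(x,y)=P_X(x)P_Y(y)(1+\epsilon\kappa(x,y))$ for a fixed function $\kappa$.

**Assumption 4.** Each $\ell(y,\cdot)$ is nonnegative, twice continuously differentiable, and invariant under translation by a subspace $\mathcal K$, possibly $\{0\}$. On $\mathcal K^\perp$, every minimizing sequence of $\bar\ell(z)=\sum_yP_Y(y)\ell(y,z)$ converges to a point $\tilde b$, and $H=\nabla^2\bar\ell(\tilde b)$ is positive definite on $\mathcal K^\perp$.

With $H^+$ denoting the pseudoinverse, define
$$e_x(z)=\sum_yP_Y(y)\kappa(x,y)\ell(y,z),\qquad \beta(x)=-H^+\nabla e_x(\tilde b).$$
The Bayes-optimal output given $X=x$ is $\tilde b+\epsilon\beta(x)+o(\epsilon)$. Let $\tilde B$ have columns $\sqrt{P_X(x)}H^{1/2}\beta(x)$. This is the first-order form of the Bayes action matrix of [1]. Write $\tilde B_k=U_k\Sigma_kV_k^{\mathsf T}$ for its rank-$k$ truncated singular value decomposition.

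Let $M_k$ be the larger root of $M=k(1+\log M)$, and put $M=M_{\max(k,9)}$. Since $M_9\approx42.8$, we have $M>42$ and $M\ge k(1+\log M)$, with equality in the latter for $k\ge9$. Define
$$D_c=\frac{2\log(1/\epsilon)}{\log M},\qquad T=\min(D,D_c),\qquad \nu=\epsilon^{2/T}\le\frac1M. \tag{3}$$

**Assumption 5.** We have $s_k(\tilde B)>s_{k+1}(\tilde B)$ and $\lambda D=o(\epsilon^2)$. If $k\le8$, we also require $D\le D_c$.

Assumptions 1–5 hold throughout, unless stated otherwise. Put
$$\mathcal E=(D-T)+k\nu T=\begin{cases}kD\,\epsilon^{2/D},&D\le D_c,\\[1mm] D-\dfrac{2\log(1/\epsilon)}{1+\log M},&D>D_c.\end{cases} \tag{4}$$
A network is called *near-optimal* if $F(\theta)\le\inf F+\lambda\nu$. Such networks exist, and they include every global minimizer.

**Lemma 1.** *Let $z^*(x)=\mu+\epsilon U\varphi(x)$, where $U$ has $k$ orthonormal columns and $\|\varphi(x)\|\le C$. Then $\mathcal R_D(z^*)\le\mathcal E+O(\nu)$.*

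*Proof.* See Appendix A. ∎

The construction sends one scalar through about $D-T$ layers, at cost about $1$ per layer. It then decodes $k$ features and shrinks them to size $\epsilon$ in about $T$ layers, at cost $k\nu$ per layer.

**Lemma 2.** *Near-optimal networks satisfy $H^{1/2}\Xi_D/\epsilon\to\tilde B_k$ and $\|\theta\|^2\le\mathcal E+O(\nu)$.*

*Proof.* See Appendix B. ∎

For a matching lower bound, we follow the volume spanned by $k+1$ data points through the network. A nonlinearity can create volume from collinear points, so we also need higher-order volumes.

Let $\mathbf a=(a_0,\dots,a_k)$ be a tuple of vectors. Subtract their mean and concatenate them into one vector $\bar{\mathbf a}$. Permutations $\pi$ of the $k+1$ points act on this vector. Put $p=\lfloor M\rfloor$. Then $p<M$, because the logarithm of an integer larger than $1$ is irrational. For integers $k\le q\le p$, define
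$$\rho(\mathbf a)=\|\bar{\mathbf a}\|,\qquad \Omega_q(\mathbf a)=\Big\|\frac1{(k+1)!}\sum_\pi\operatorname{sgn}(\pi)\,(\pi\bar{\mathbf a})^{\otimes q}\Big\|\le\rho(\mathbf a)^q .$$
Call $\mathbf q=(q_1,q_2,\dots)$ *admissible* if it is a sum of $k+1$ distinct multi-indices, that is, finitely supported sequences of nonnegative integers. Write $|\mathbf q|=\sum_jq_j$, and define
$$\mu_q(W)=\max\Big\{\prod_js_j(W)^{q_j}:\ \mathbf q\text{ admissible},\ |\mathbf q|=q\Big\}.$$

**Lemma 3.** *The quantity $\Omega_k(\mathbf a)$ is a fixed positive multiple of the $k$-dimensional volume of the simplex with vertices $a_0,\dots,a_k$. For $k\le q\le p$, and in every dimension,*
$$\Omega_q(W\mathbf a+b)\le\mu_q(W)\,\Omega_q(\mathbf a), \tag{5}$$
$$\Omega_q(h(\mathbf a))\le\Omega_q(\mathbf a)+C\sum_{q<q'\le p}\Omega_{q'}(\mathbf a)+C\min\{\rho(\mathbf a)^p,\rho(\mathbf a)^{p+1}\}. \tag{6}$$

*Proof.* See Appendix C. ∎

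The next inequality shows that carrying volume in a degree strictly between $k$ and $M$ is wasteful.

**Lemma 4.** *If $\mathbf q$ is admissible and $k<|\mathbf q|<M$, then*
$$\sum_jq_j\log q_j<(|\mathbf q|-k)(1+\log M).$$

*Proof.* See Appendix D. ∎

**Theorem 1.** *Every network with $s_k(\Xi_D)\ge c\epsilon$ satisfies $\|\theta\|^2\ge\mathcal E-O(\nu)$, whatever its widths. Consequently,*
$$\mathcal R_D(z^*)=\mathcal E+O(\nu)$$
*for every target whose centered matrix has exactly $k$ nonzero singular values, all of order $\epsilon$. Every near-optimal network has $\|\theta\|^2=\mathcal E+O(\nu)$.*

*Proof.* See Appendix E. ∎

Up to depth $D_c$, the nonlinearity saves at most the cost of a bounded number of layers compared with a linear network. Beyond $D_c$, an additional layer costs $1$, although the output has rank $k$.

### B. Analysis of the Hidden Layers

**Theorem 2.** *For every near-optimal network there is an integer $0\le t<D$ such that*
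$$|t-(D-T)|\le C\sqrt T$$
*and*
$$\sum_{i\le t}\big\|s(W_i)-\mathbf 1_1\big\|^2+\sum_{i>t}\Big\|\frac{s(W_i)}{\sqrt\nu}-\mathbf 1_k\Big\|^2\le C. \tag{7}$$
*If $D\le(1-\delta)D_c$ with $\delta>0$, then $t\le C/\delta$.*

*Proof.* See Appendix F. ∎

The constant in (7) does not grow with the depth. Thus, for any fixed tolerance and apart from a bounded number of layers, $W_i$ has one singular value near $1$ before layer $t$, and $k$ singular values near $\sqrt\nu$ afterwards. Its other singular values are negligible.

Let $\Pi_i$ be the orthogonal projection onto the span of the $k$ leading right singular vectors of $\Xi_i$.

**Theorem 3.** *With $t$ as in Theorem 2, the features in the first block satisfy*
$$\sum_{1\le i<t}\frac{s_2(\Xi_i)^2}{s_1(\Xi_i)^2}\le C. \tag{8}$$
*For every layer $i$ with $t+C\le i\le D$,*
$$s_l(\Xi_i)=\nu^{(i-t)/2}e^{O(\sqrt{i-t})}\quad(1\le l\le k),\qquad \frac{s_{k+1}(\Xi_i)}{s_k(\Xi_i)}\le Ce^{-c(i-t)}, \tag{9}$$
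$$\|\Pi_i-V_kV_k^{\mathsf T}\|\le Ce^{-c(i-t)}+o(1), \tag{10}$$
*where the $o(1)$ term does not depend on $i$.*

*Proof.* See Appendix G. ∎

By Theorem 3, the layers of the second block all extract the same $k$ singular features, and their signals shrink geometrically. These signals are small enough to linearize $h$, although most are far larger than $\epsilon$. Adding layers beyond $D_c$ lengthens only the first block.

Theorems 2 and 3 are informative for large $D$. At fixed depth, a perturbation of the linear theory covers every layer.

**Proposition 1.** *Fix $D$ and the widths. If $F(\theta)\le\inf F+o(\lambda\nu)$, then $s_{k+1}(\Xi_i)/s_k(\Xi_i)\to0$ and $\Pi_i\to V_kV_k^{\mathsf T}$ for all $1\le i\le D$.*

Finally, the formula with $M=M_k$ is false when $2\le k\le8$.

**Proposition 2.** *Let $2\le k\le8$ and $N=k+1$. Drop the restriction $D\le D_c$, compute (3) and (4) with $M=M_k$, and take $D=\lceil2D_c\rceil$. Then every target in Lemma 1 satisfies $\mathcal R_D(z^*)\le\mathcal E-cD$.*

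*Proofs.* See Appendix H. ∎

### C. Two Examples

*1) Softmax regression.* Let $\ell(y,z)=-z_y+\log\sum_{y'}e^{z_{y'}}$. Here $\mathcal K$ consists of the constant vectors, $H=\operatorname{diag}(P_Y)-P_YP_Y^{\mathsf T}$, and $\beta(x)=\kappa(x,\cdot)$ modulo $\mathcal K$. The matrix $\epsilon\tilde B$ has the same singular values and right singular vectors as the matrix with $(y,x)$ entry
$$\frac{P_{X,Y}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.$$
Hence the second block extracts the maximal correlation functions of [2], [3]. For ten classes and $k=9$, the critical depth is $D_c\approx0.532\log(1/\epsilon)$.

*2) Minimum mean-square estimation.* Let $\ell(y,z)=\frac12\|y-z\|^2$. Then $\mathcal K=\{0\}$, $H=I$, and $\epsilon\beta(x)=\mathbb E[Y\mid X=x]-\mathbb EY$. The second block extracts the $k$ principal components of the conditional mean.

## IV. Conclusion

In an optimal smooth network with weight decay and $k\ge9$ output features, local geometry governs approximately the last $2\log(1/\epsilon)/\log M_k$ layers, and any earlier layers have rank essentially one. These results concern global optimization on a fixed finite data set, and the error constants depend on that set. They make no claim about the solutions reached by gradient descent. The exact cost at large depth for $2\le k\le8$ remains open.

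## Appendix A: Proof of Lemma 1

Choose $b_*$ with $|h'(b_*)|=1$, and let $g(u)=h'(b_*)\big(h(b_*+u)-h(b_*)\big)$. Replacing $h$ by $g$ changes only biases and signs of weights. We have $g(0)=0$ and $|g'|\le1$. Since $g'$ attains its maximum $1$ at zero, $g'(u)\ge1-Cu^2$. Unused neurons receive zero weights.

*The last $m$ layers.* Take $W_D=\sqrt\nu\,U$, and take the preceding $m-1$ matrices to be $\sqrt\nu\,I_k$. These matrices cost $k\nu m$. If layer $D-m$ has pre-activation $v(x)\in\mathbb R^k$, the output is $\mu+U\Phi^m(v(x))$, where $\Phi=\sqrt\nu\,g$.

Near zero, $|g^{-1}(y)|\le|y|(1+Cy^2)$. Suppose that $\epsilon\nu^{-m/2}\le\delta$ for a small constant $\delta$. By induction on the number of inversions, $v=\Phi^{-m}(\epsilon\varphi)$ is defined and
$$\|v(x)\|\le C\epsilon\nu^{-m/2},$$
because the relative corrections $O(\epsilon^2\nu^{-j})$, $j\le m$, have sum $O(\delta^2)$. It remains to produce this $v$ exactly.

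*Case 1: the inputs are affinely independent and $\nu\le\delta^2$.* We may assume $\delta^2<1/M$, so $T=D$. Take $m=D-1$. Then $v=O(\sqrt\nu)$ is an affine function of the inputs with weight matrix $O(\sqrt\nu)$. The total cost is $\mathcal E+O(\nu)$.

*Case 2: all other situations.* By Assumption 2, $\nu\ge c$, and hence $T\to\infty$. Take $m=\lfloor T\rfloor-C_1$, with an integer $C_1\ge3$ large enough that $\epsilon\nu^{-m/2}=\nu^{(T-m)/2}\le\delta$. Put $n=D-m-2\ge1$.

Choose a linear function $y_0(x)$ of the input whose $N$ values are distinct and lie in $[-\delta,\delta]$. In layers $1,\dots,n$, use one neuron each:
$$y_i=g\Big(\frac{\tau_i}{\tau_{i-1}}y_{i-1}\Big),\qquad \tau_i=\frac1{1+\min(i,n-i)}.$$
Then $|y_i|\le\delta\tau_i$. Layer $i$ multiplies each pairwise difference by at least $(\tau_i/\tau_{i-1})(1-C\delta^2\tau_i^2)$. Since $\tau_0=\tau_n=1$ and $\sum_i\tau_i^2\le C$, the values $y_n(x)$ are bounded and separated by a positive constant. Up to $O(1)$, these layers cost
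$$\sum_{i=1}^n\Big(\frac{\tau_i}{\tau_{i-1}}\Big)^2\le n+2\sum_{i=1}^n\log\frac{\tau_i}{\tau_{i-1}}+C\sum_{i=1}^n\tau_i^2=n+O(1).$$

By Assumption 1, $g$ is not a polynomial. Hence the functions $g(ay+b)$ span a dense subspace of the continuous functions on any compact interval [10]. At any $N$ distinct points, some $N$ of them therefore have an invertible evaluation matrix. By compactness, their parameters and the inverse matrix can be bounded uniformly over bounded, separated configurations. Use these $N$ neurons in layer $n+1$. A bounded matrix $W_{n+2}$ then produces $v$.

The total cost is at most $n+k\nu m+O(1)=\mathcal E+O(\nu)$. ∎

## Appendix B: Proof of Lemma 2

Let $Q$ be the orthogonal projection onto $\mathcal K^\perp$, and put $d(x)=Qz(x)-\tilde b$. The expected loss is
$$\sum_xP_X(x)\big[\bar\ell(z(x))+\epsilon e_x(z(x))\big],$$
where $|e_x|\le C\bar\ell$ and $\sum_xP_X(x)e_x=0$. If it is at most $\bar\ell(\tilde b)+o(1)$, Assumption 4 gives $d\to0$. For $d\to0$, Taylor's theorem expresses the expected loss as
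$$\bar\ell(\tilde b)-\frac{\epsilon^2}2\|\tilde B\|_F^2+\frac12\sum_xP_X(x)\big\|H^{1/2}(d(x)-\epsilon\beta(x))\big\|^2+o(\|d\|^2). \tag{11}$$

By Lemma 1, the output with mean $\tilde b$ and centered matrix $\epsilon(H^+)^{1/2}\tilde B_k$ can be realized with penalty $O(\lambda D)=o(\epsilon^2)$. Compare a near-optimal network with this one. We first obtain $d\to0$, then $d=O(\epsilon)$ from (11), and finally
$$\|H^{1/2}\Xi_D/\epsilon-\tilde B\|_F^2\le\|\tilde B_k-\tilde B\|_F^2+o(1).$$
The matrix $\Xi_D$ has rank at most $k$. By the spectral gap and the Eckart–Young theorem, $\tilde B_k$ is the unique best approximation of that rank. Compactness gives the claimed limit.

Lemma 1 now applies to the target $Qz$, which has the same expected loss as $z$. Near-optimality gives $\|\theta\|^2\le\mathcal R_D(Qz)+\nu\le\mathcal E+O(\nu)$. ∎

## Appendix C: Proof of Lemma 3

Each coordinate of the tensor defining $\Omega_q$ has the form
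$$\frac1{(k+1)!}\det\big[\bar a_l^{\,\alpha_{l'}}\big]_{l,l'=0}^k,$$
where $\bar a_l$ are the centered points and the multi-indices $\alpha_0,\dots,\alpha_k$ have total degree $q$. This determinant vanishes unless the multi-indices are distinct.

When $q=k$, they must be zero and $k$ distinct unit vectors. The determinants are then, up to sign, the $k\times k$ minors of $[a_1-a_0,\dots,a_k-a_0]$, each occurring equally often. The Cauchy–Binet formula gives the volume statement.

Translations and isometric embeddings of the points preserve $\Omega_q$. By the singular value decomposition, it suffices to prove (5) for diagonal $W$. Such a matrix multiplies the above determinant by $\prod_js_j(W)^{q_j}$, where $\mathbf q=\sum_l\alpha_l$. This proves (5).

Write $\rho=\rho(\mathbf a)$. Since $\rho^2=\frac1{k+1}\sum_{l<l'}\|a_l-a_{l'}\|^2$ and $|h'|\le1$, we have $\rho(h(\mathbf a))\le\rho$. If $\rho\ge1$, then $\Omega_q(h(\mathbf a))\le\rho^q\le\rho^p$, which proves (6).

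If $\rho\le1$, expand $h$ about the mean of the points. For every permutation $\pi$,
$$\pi\overline{h(\mathbf a)}=\sum_{j=1}^pL_j(\pi\bar{\mathbf a})^{\otimes j}+O(\rho^{p+1}).$$
The linear map $L_j$ extracts the diagonal of a tensor, multiplies each coordinate by the corresponding value of $h^{(j)}/j!$, and subtracts the mean over the points. It does not depend on $\pi$, and $\|L_j\|\le\|h^{(j)}\|_\infty/j!$. In particular, $\|L_1\|\le1$. The remainder bound is independent of the dimension, because $\sum_i|u_i|^{2p+2}\le\|u\|^{2p+2}$.

Take the $q$-th tensor power and the signed average over $\pi$. The term of degree $q$ involves only $L_1^{\otimes q}$ and has norm at most $\Omega_q(\mathbf a)$. A term of degree $q'\in(q,p]$ has norm at most $C\Omega_{q'}(\mathbf a)$. All remaining terms are $O(\rho^{p+1})$. ∎

## Appendix D: Proof of Lemma 4

Let $\psi(x)=x(1-\log x)$, which is increasing and subadditive on $[0,1]$. Discard the coordinates with $q_j=0$, order the others so that $q_1\ge q_2\ge\cdots$, and put $x_j=q_j/M<1$. The claim is equivalent to
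$$\sum_j\psi(x_j)>k\psi(1/M).$$
Since $k\psi(1/M)\le1$, we may assume that
$$\sum_j\psi(x_j)\le1. \tag{12}$$

Write $\mathbf q$ as a sum of $k+1$ distinct multi-indices, and let $I$ be the set of the nonzero ones. Let $I_j\subseteq I$ contain those whose first nonzero coordinate is $j$, and define
$$S_j=\sum_{\alpha\in I_j}\log(eM\mathbf x^\alpha).$$
Direct calculation gives
$$\sum_j(q_j-S_j)=M\Big[\sum_j\psi(x_j)-|I|\,\psi(1/M)\Big].$$
We will show that $S_j\le q_j$, with equality only if $q_j=1$ and $I_j$ consists of the $j$-th unit vector. This suffices. If $|I|=k+1$, the claim follows at once. If $|I|=k$, then $|\mathbf q|>k$ forces at least one strict inequality.

Fix $j$, and write $u=q_j$, $x=x_j$, and $w=\log(1/x)$. Each $\alpha\in I_j$ is the $j$-th unit vector plus a multi-index $\alpha'$ supported on coordinates $l\ge j$. It contributes $\log(eu\,\mathbf x^{\alpha'})$ to $S_j$. Also $|I_j|\le u$.

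*Case 1: $u\le4$.* For $u=1$ the assertion is immediate. Otherwise, each term with $\alpha'\ne0$ is at most $\log(16e/42)<0.04$. Thus $S_j\le1+\log u+0.16<u$ for $u=2,3,4$.

*Case 2: $u\ge5$ and $x\le1/5$.* Put $P=\sum_{l\ge j}x_l$. By (12), $P(1+w)\le1$. Therefore
$$\sum_{\alpha'\ne0}\mathbf x^{\alpha'}\le\frac P{1-P}\le\frac1w.$$
Using $\log(ey)\le y$, we get
$$\frac{S_j}u\le\frac{1+\log u}u+\frac1w.$$
For $u=5,6,7,8$, use $w\ge\log(42/u)$. The right side is then less than $0.992$, $0.980$, $0.979$, and $0.988$, respectively. For $u\ge9$, use $w\ge\log5$, which gives a bound less than $0.977$.

*Case 3: $x>1/5$.* Here $u\ge9$. We first bound the terms that involve a coordinate $l>j$. Put $P=\sum_{l>j}x_l$. The ratio
$$\frac{1-\psi(x)}{(1-x)^2}=\sum_{n\ge2}\frac{(1-x)^{n-2}}{n(n-1)}$$
decreases in $x$ and is less than $0.75$ at $x=1/5$. By (12) and subadditivity,
$$\psi(P)\le0.75(1-x)^2\le0.48<\psi(0.176).$$
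Hence $P\le0.176$ and $\psi(P)\ge2.737P$. It follows that
$$\frac P{1-P}\le\frac{0.75(1-x)^2}{2.737\cdot0.824}\le\frac{(1-x)^2}3.$$
Using $\log(ey)\le y$ again, these terms have sum at most
$$\frac u{1-x}\cdot\frac P{1-P}\le\frac{u(1-x)}3. \tag{13}$$

The remaining terms come from $n$ distinct positive multiples of the $j$-th unit vector. Put $v=n(n+1)/2$, so that $v\le u$. Their sum is at most
$$G=n(1+\log M)-vw=n(1+\log u)-\binom n2w.$$
In view of (13), it remains to prove that $G/u<(2+x)/3$.

If $n\le2$, then $G/u\le2(1+\log9)/9<0.72<(2+x)/3$.

If $3\le n\le8$, use $u(2+x)/3\ge Mx^{4/3}$ and minimize over real $w$:
$$\frac{Me^{-4w/3}+vw}n\ge\frac{3(n+1)}8\Big(1+\log\frac{8M}{3n(n+1)}\Big).$$
We need the right side to exceed $1+\log M$. Their difference increases with $M$. At $M=42$, the right side exceeds $4.85$, $5.10$, $5.21$, $5.19$, $5.07$, and $4.86$ for $n=3,\dots,8$, respectively, whereas $1+\log42<4.74$.

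If $n\ge9$, then $2(1+\log v)/(n+1)\le2(1+\log45)/10<0.97$. Put $\vartheta=v/u\le1$. Since $\vartheta\log(1/\vartheta)\le1-\vartheta$,
$$\frac Gu\le\vartheta\,(0.97-0.8w)+0.2\,(1-\vartheta).$$
Both $0.97-0.8w$ and $0.2$ are less than $(2+x)/3$, because $w\ge1-x$. This completes the last case. ∎

## Appendix E: Proof of Theorem 1

Define
$$\Lambda=1+\log\frac1\nu,\qquad \phi_i=\frac{\|W_i\|_F^2}\nu-k\Lambda,\qquad \Gamma=\frac{\|\theta\|^2-\mathcal E}\nu.$$
In both cases of (4), $\mathcal E/\nu=kD\Lambda+2k\log\epsilon$. Hence
$$\sum_{i=1}^D\phi_i=\Gamma+2k\log\epsilon. \tag{14}$$

*Step 1: One layer.* Call the elements of $\{k,k+1,\dots,p\}\cup\{M\}$ *states*. For the state $M$, put $\mu_M(W)=s_1(W)^M$ and $\mathbf q=(M,0,\dots)$. For any other state $q$, let $\mathbf q$ attain the maximum in $\mu_q(W_i)$, taking $\mathbf q=\mathbf 1_k$ when $q=k$. Define
$$\Delta_i(q)=\phi_i-2\log\mu_q(W_i),$$
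which may be $+\infty$. With $y_j=s_j(W_i)^2/\nu$, we have
$$\Delta_i(q)=\sum_j\Big(y_j-q_j-q_j\log\frac{y_j}{q_j}\Big)+\omega\ \ge\ \sum_j\big(\sqrt{y_j}-\sqrt{q_j}\big)^2+\omega, \tag{15}$$
where $\omega=(q-k)\Lambda-\sum_jq_j\log q_j$. The inequality uses $\log y\le2(\sqrt y-1)$. There are three possibilities.

- If $q=k$, then $\omega=0$.
- If $k<q\le p$, then $\omega\ge c$. This follows from Lemma 4, since $\Lambda\ge1+\log M$ and there are only finitely many possible $\mathbf q$ up to reordering.
- If $q=M$, then $\omega\ge(M-k)\log\frac1{M\nu}\ge0$, since $M\ge k(1+\log M)$.

The vectors $\mathbf 1_k$ and $\sqrt M\,\mathbf 1_1$ are a positive distance apart. Therefore (15) implies
$$\Delta_i(q)\ge0,\qquad \Delta_i(q)+\Delta_i(q')\ge c\quad\text{for }q\ne q'. \tag{16}$$

*Step 2: Expansion over paths.* Since $s_k(\Xi_D)\ge c\epsilon$, the Cauchy–Binet formula provides $k+1$ inputs whose outputs span a simplex of volume at least $c\epsilon^k$. Let $\mathbf u_i$ and $\mathbf a_i$ be their tuples of pre-activations and features at layer $i$, with $\mathbf a_D=\mathbf u_D$. Then $\Omega_k(\mathbf u_D)\ge c\epsilon^k$.

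Put $\rho_i=\rho(\mathbf u_i)$ and $R_i=\prod_{l\le i}s_1(W_l)$, with $\rho_0=R_0=1$. We have $0<\rho_i\le CR_i$. Together with $p<M<p+1$, this gives a constant $c_1>0$ such that
$$\min(\rho_i^p,\rho_i^{p+1})\le CR_i^Me^{-c_1(|\log R_i|+|\log\rho_i|)}. \tag{17}$$

A *path* is a sequence of states $\gamma_1\ge\cdots\ge\gamma_D=k$. Let $t=t(\gamma)$ be the number of its entries equal to $M$, and define
$$\Delta(\gamma)=\sum_{i=1}^D\Delta_i(\gamma_i)+2c_1\big(|\log R_t|+|\log\rho_t|\big).$$

Apply (5) and (6) repeatedly, going backwards from the output. Stop at the input or on choosing the last term of (6), and in the latter case apply (17). Each resulting term corresponds to a path. Within the recursion, a factor $C$ appears only when the state changes, which happens at most $M$ times. Thus
$$\Omega_k(\mathbf u_D)\le C\exp\Big(\frac12\sum_i\phi_i\Big)\sum_\gamma e^{-\Delta(\gamma)/2}. \tag{18}$$

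*Step 3: Summation.* Let $\gamma^*$ minimize $\Delta$. If $\gamma$ differs from $\gamma^*$ in $n$ positions, then (16) gives
$$2\Delta(\gamma)\ge\Delta(\gamma)+\Delta(\gamma^*)\ge cn.$$
There are at most $(2n+1)^M$ such paths. Indeed, a path is determined by the counts $\#\{i:\gamma_i>q\}$ for $k\le q\le p$, and each count differs from that of $\gamma^*$ by at most $n$. Consequently,
$$\sum_\gamma e^{-\Delta(\gamma)/2}\le e^{-\Delta(\gamma^*)/4}\sum_{n\ge0}(2n+1)^Me^{-cn}\le Ce^{-\Delta(\gamma^*)/4}.$$
Combining this with (14) and (18), we obtain
$$0\le\Delta(\gamma^*)\le2\Gamma+C. \tag{19}$$
Hence $\Gamma\ge-C$. The other assertions follow from Lemmas 1 and 2. ∎

For later use, apply Steps 2 and 3 only to the layers after layer $i$. Omit the last term of $\Delta(\gamma)$, and replace (17) by
$$\min(\rho_l^p,\rho_l^{p+1})\le\rho(\mathbf a_i)^M\prod_{i<j\le l}s_1(W_j)^M.$$
This gives
$$\Omega_k(\mathbf u_D)\le C\max\big\{\Omega_k(\mathbf a_i),\dots,\Omega_p(\mathbf a_i),\rho(\mathbf a_i)^M\big\}\exp\Big(\frac12\sum_{l>i}\phi_l\Big), \tag{20}$$
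which is also trivially true for $i=D$.

## Appendix F: Proof of Theorem 2

By Lemma 2, $s_k(\Xi_D)\ge c\epsilon$ and $\Gamma\le C$. Hence (19) gives $\Gamma=O(1)$ and $\Delta(\gamma^*)\le C$. Take $t=t(\gamma^*)$. The definition of $\Delta$ yields
$$c\le R_t\le C,\qquad c\le\rho_t\le C,\qquad \sum_{i\le t}\phi_i=\sum_{i\le t}\Delta_i(M)+2M\log R_t=O(1). \tag{21}$$

Put $\zeta_i=\|s(W_i)/\sqrt\nu-\mathbf 1_k\|$. By (15), $\zeta_i^2\le\Delta_i(k)$. Also by (15), only a bounded number of layers have $k<\gamma_i^*<M$, and each of them has $\zeta_i\le C$. Therefore $\sum_{i>t}\zeta_i^2\le C$.

For $i\le t$, we have
$$\|s(W_i)-\mathbf 1_1\|^2\le2\nu\Big\|\frac{s(W_i)}{\sqrt\nu}-\sqrt M\,\mathbf 1_1\Big\|^2+2\big(1-\sqrt{M\nu}\big)^2\le C\Delta_i(M),$$
because $2(1-\sqrt{M\nu})^2\le\log\frac1{M\nu}$. This proves (7).

For $i>t$, we have $\phi_i=k\log\nu+O(\zeta_i)$. By (21) and the Cauchy–Schwarz inequality,
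$$\sum_{i\le t+j}\phi_i=kj\log\nu+O(\sqrt j),\qquad 1\le j\le D-t. \tag{22}$$
Take $j=D-t$ and compare with (14), where $2k\log\epsilon=kT\log\nu$. This gives $|D-t-T|\le C\sqrt{D-t}$, and hence $|D-t-T|\le C\sqrt T$.

Finally, (15) gives $t\log\frac1{M\nu}\le C$. If $D\le(1-\delta)D_c$, then $\log\frac1{M\nu}\ge\delta\log M$, so $t\le C/\delta$. ∎

## Appendix G: Proof of Theorem 3

Put $r_i=\|\Xi_i\|_F$. Then
$$r_i^2=\frac12\sum_{x,x'}P_X(x)P_X(x')\|f^{(i)}(x)-f^{(i)}(x')\|^2,$$
so $r_i\le s_1(W_i)r_{i-1}$.

*Step 1: The first block.* Assume $t\ge2$, and define $\eta_i\in[0,1)$ by $r_i^2=(1-\eta_i)s_1(W_i)^2r_{i-1}^2$. By (21),
$$c\le\rho_t\le Cs_1(W_t)r_{t-1}=Cr_0R_t\prod_{i<t}(1-\eta_i)^{1/2}.$$
Thus $\sum_{i<t}\eta_i\le C$, and $1-\eta_i\ge c$ for each $i<t$.

Applying $h$ in layer $i$ increases no pairwise distance. It reduces the weighted sum of squared distances by at most $2\eta_is_1(W_i)^2r_{i-1}^2$. A centered Gram matrix is a fixed linear function of the squared distances. Hence the Gram matrices of $\Xi_i$ and $W_i\Xi_{i-1}$ differ by at most $C\eta_is_1(W_i)^2r_{i-1}^2$ in norm. Weyl's inequality and $s_1(\Xi_i)^2\ge r_i^2/N$ give
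$$\frac{s_2(\Xi_i)^2}{s_1(\Xi_i)^2}\le C\Big(\frac{s_2(W_i)^2}{s_1(W_i)^2}+\eta_i\Big)\le C\big(\|s(W_i)-\mathbf 1_1\|^2+\eta_i\big).$$
Summing and using (7) proves (8).

*Step 2: Upper bounds in the second block.* Let $G_j=\nu^{-j/2}\Xi_{t+j}$. By (7) and (21),
$$\|G_j\|_F\le r_0R_t\prod_{l=1}^j(1+\zeta_{t+l})\le Ce^{C\sqrt j}. \tag{23}$$
Let $J_i$ be the diagonal matrix of the values of $h'$ at the mean pre-activation of layer $i$, with $J_D=I$. Put $K_j=J_{t+j}W_{t+j}/\sqrt\nu$. Taylor's theorem and $\nu<1/42$ give
$$G_j=K_jG_{j-1}+E_j,\qquad \|E_j\|\le C\nu^{j/2}e^{C\sqrt j}\le Ce^{-j}. \tag{24}$$

Any product of consecutive matrices among $K_1,\dots,K_j$ has norm at most $e^{C\sqrt j}$. With $n=\lceil j/2\rceil$, it follows that
$$G_j=K_j\cdots K_{j-n+1}G_{j-n}+O(e^{-cj}).$$
The product of the $k+1$ leading singular values is submultiplicative, and for $K_l$ it is at most $C\zeta_{t+l}$. By (7) and the arithmetic–geometric mean inequality,
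$$s_{k+1}(K_j\cdots K_{j-n+1})^{k+1}\le\prod_{l=j-n+1}^jC\zeta_{t+l}\le(C/n)^{n/2}.$$
Therefore
$$s_{k+1}(G_j)\le Ce^{-cj}. \tag{25}$$

*Step 3: A lower bound.* By (14) and (22), the maximum in (20) at $i=t+j$ is at least $c\nu^{kj/2}e^{-C\sqrt j}$. By (23), each entry of that maximum other than $\Omega_k(\mathbf a_i)$ is at most $C\nu^{(k+1)j/2}e^{C\sqrt j}$. Hence, for $j$ larger than a constant $j_0$, the maximum is attained by $\Omega_k(\mathbf a_i)$. Since $\Omega_k(\mathbf a_i)\le Cs_1(\Xi_i)^{k-1}s_k(\Xi_i)$, we obtain
$$s_k(G_j)\ge ce^{-C\sqrt j}. \tag{26}$$
Equations (23), (25), and (26) prove (9).

*Step 4: The feature space.* Enlarge $j_0$ so that $s_k(G_j)>s_{k+1}(G_j)$ for $j\ge j_0$. For $i=t+j<D$ with $j\ge j_0$, equation (24) gives
$$s_k(G_{j+1})\,\|\Pi_{i+1}(I-\Pi_i)\|\le\|G_{j+1}(I-\Pi_i)\|\le Cs_{k+1}(G_j)+\|E_{j+1}\|.$$
For orthogonal projections of equal rank, $\|\Pi_{i+1}(I-\Pi_i)\|=\|\Pi_{i+1}-\Pi_i\|$. By (25) and (26), this norm is at most $Ce^{-cj}$. Summing over the later layers gives $\|\Pi_i-\Pi_D\|\le Ce^{-cj}$.

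The matrices $\Xi_D$ and $H^{1/2}\Xi_D$ both have rank $k$, so they have the same row space. By Lemma 2, $\Pi_D\to V_kV_k^{\mathsf T}$. This proves (10). ∎

## Appendix H: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Here $\nu=\epsilon^{2/D}\to0$, and the inputs are affinely independent by Assumption 2. With $Q$ as in Appendix B, put $A_\epsilon=Q\Xi_D\Xi_0^+/\epsilon$. Then $Q\Xi_D=\epsilon A_\epsilon\Xi_0$. By Lemma 2, $A_\epsilon$ converges to a matrix $A$ of rank $k$.

Write $A_\epsilon=USV^{\mathsf T}$ with $S$ of size $k\times k$. Repeat Case 1 of Appendix A with the diagonal gains $\sqrt\nu S^{1/D}$ in place of $\sqrt\nu I_k$. This realizes $Qz$ exactly, with $W_1=\sqrt\nu S^{1/D}V^{\mathsf T}+o(\sqrt\nu)$. The assumed optimality therefore gives
$$\|\theta\|^2/\nu\le D\sum_js_j(A)^{2/D}+o(1).$$

Pass to any subsequence along which $J_iW_i/\sqrt\nu\to K_i$ for all $i$. By Taylor's theorem, $\nu^{-i/2}\Xi_i\to K_i\cdots K_1\Xi_0$. The product $K=K_D\cdots K_1$ satisfies $A=QK\Xi_0\Xi_0^+$, so $s_j(K)\ge s_j(A)$. The formula for linear networks [4] gives
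$$\sum_i\|K_i\|_F^2\le D\sum_js_j(A)^{2/D}\le D\sum_js_j(K)^{2/D}\le\sum_i\|K_i\|_F^2.$$
Thus $K$ has rank $k$, and the factorization has minimum norm. Projecting the rows of $K_1$ onto the row space of $K$ preserves the product, so minimality forces $K_1$ to have rank $k$. Each limit $K_i\cdots K_1\Xi_0$ consequently has rank $k$ and the row space of $\tilde B_k$. ∎

*Proof of Proposition 2.* Write $D=n+m+2$ with $n,m=D_c+O(1)$, and fix a small $a>0$. Starting from $y_0$ of Appendix A, use $y_i=g(e^{-a}y_{i-1})$ for $n$ layers. As in that appendix, $y_n(x)=\varrho\,\xi(x)$, where $\varrho=e^{-an}$ and the values $\xi(x)$ are bounded and uniformly separated.

Since $g$ is not a polynomial, $g^{(k)}$ has no zero on some interval. By Rolle's theorem, its lower derivatives have finitely many zeros there. Choose $b$ with $g^{(j)}(b)\ne0$ for $1\le j\le k$. In layer $n+1$, use the neurons $g(b+ly_n)$, $l=1,\dots,k$. By Taylor's theorem and the invertibility of a Vandermonde matrix, fixed affine combinations of these neurons equal $\varrho^j(\xi^j+o(1))$, $j=1,\dots,k$. Take these as the pre-activations of layer $n+2$.

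Pass coordinate $j$ through the remaining hidden layers with gain $\chi_j=(\epsilon/\varrho^j)^{1/m}$. For small $a$, these gains lie in $[c,1]$. The signals are exponentially small in $D$, so the last hidden layer holds $\epsilon\chi_j^{-1}(\xi^j+o(1))$. Because $N=k+1$, the functions $1,\xi,\dots,\xi^k$ form a uniformly well-conditioned basis on $\mathcal X$. Hence a bounded matrix $W_D$ produces $z^*$ exactly.

The total cost is
$$D_c\Big(e^{-2a}+\frac1{M_k}\sum_{j=1}^ke^{2aj}\Big)+O(1).$$
At $a=0$, the leading term equals $\mathcal E+O(1)$. The derivative of the bracket at $a=0$ is $k(k+1)/M_k-2$. For $2\le k\le8$, one has $(k+1)/2<1+\log(k(k+1)/2)$, and therefore $k(k+1)/2<M_k$. The derivative is thus negative, and a small fixed $a>0$ gives cost at most $\mathcal E-cD$. ∎
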